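\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sD}{\sqrt{\Delta}}
\title{An iterated Dantzig selector for a linear model of diffusion processes: dense drift matrices and confidence intervals at a fixed sampling interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A high-dimensional nonlinear diffusion whose drift is linear in an unknown matrix is observed at discrete times up to time $T$. We study an iterated Dantzig selector with lagged instruments. Under a weak dependence condition, which is verified for diagonally dominant sigmoidal networks, it estimates all entries of the drift matrix at the minimax rate $\sqrt{\log p/T}$. The matrix need not be sparse, and the sampling interval may be a small constant. The optimal $l_q$ rates and variable selection follow. If the row sparsity is $o(\sqrt T/\log p)$, a one-step correction gives uniformly valid confidence intervals of length $O(T^{-1/2})$, with no lower bound on the nonzero entries.
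\end{abstract}

\section{Introduction}
Consider the $p$-dimensional equation
\begin{equation}\label{model}
X_t=X_0+\int_0^t\Theta\phi(X_u)\,du+\sigma W_t .
\end{equation}
Here $W$ is a standard Brownian motion, $\phi(x)=(\phi_1(x_1),\dots,\phi_p(x_p))^\top$ is known and bounded, and the matrices $\Theta$ and $\sigma=\diag(\sigma_1,\dots,\sigma_p)$ are unknown. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$. We put $T=n\Delta$, and $s\ge1$ denotes an upper bound for the number of nonzero entries in a row of the true matrix $\Theta^0$.

The Dantzig selector \cite{CT} estimates a sparse regression vector by linear programming. Its usual analysis rests on a compatibility or restricted eigenvalue condition \cite{BRT}. For diffusions there is a further difficulty, the bias of the Euler approximation. In fixed dimension, this bias can be reduced by expansions in $\Delta$ \cite{Kessler} or removed by martingale estimating functions \cite{BS}.

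Fujimori \cite{F} applied the Dantzig selector to (\ref{model}) with $p\gg n$. That paper obtains $l_q$ consistency at the rate $\log p/\sqrt T$, consistent variable selection, and asymptotic normality after selection. It assumes that $s$ is bounded, $n\Delta^2\to0$ and $\log p=o(\sqrt T)$. It also assumes ergodicity, a compatibility condition, and nonzero entries bounded away from zero. Its concluding section points out that the construction of the normal estimator does not extend to unbounded sparsity.

Later work treats related models. Continuous records are studied in \cite{GM,CMP1,CMP2}, following \cite{BI}. Marushkevych, Pina and Podolskij \cite{MPP} obtain support recovery and asymptotic normality with growing sparsity, from a continuous record and under concentration and signal strength conditions. Fujimori and Tsukuda \cite{FT} extend the two-step method, with normality for fixed sparsity. For discrete data and strongly monotone drifts, Amorino, Pina and Podolskij \cite{APP} reach the continuous-record rate when $S^2pn\Delta^2\to0$, where $S$ is the total sparsity. Dexheimer and Jeszka \cite{DJ} reach it for Ornstein--Uhlenbeck processes when $\Delta=o((ST)^{-1/2})$.

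Put $\rho=\sqrt{\log p/T}$. Our two main results hold for every $\Delta\le\Delta_0$, where $\Delta_0$ does not depend on $n$, $p$ or $s$.
\begin{itemize}
\item All entries of $\Theta^0$ are estimated with error $O(\rho)$ once $T\ge C\log p$, even if none of them is zero. The $l_q$ error of each row is $O((s\wedge\rho^{-1})^{1/q}\rho)$. This is minimax for every $q\in[1,\infty]$ and $2\le s\le p$ (Theorems \ref{main} and \ref{lower}).
\item If $s\log p=o(\sqrt T)$, each entry has a $\sqrt T$-consistent estimator whose studentized error is asymptotically standard normal. No condition on the signal strength is needed (Theorem \ref{ci}).
\end{itemize}
These results use no compatibility condition. They do use a quantitative form of ergodicity that is absent from \cite{F}, and we prove it for an explicit class of directed networks. Under the assumptions of \cite{F} alone, the same iteration improves the rate to $\rho$. It also gives the normal limit of \cite{F} whenever $\Delta\log p\to0$ and $\log p=o(T)$ (Theorems \ref{sparse} and \ref{oracle}).

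Several ingredients have earlier sources. Exact conditional moments come from \cite{BS}, moment conditions based on the generator from \cite{HS}, and model-based bias correction from \cite{GMR}. Instruments and $l_\infty$ sensitivities for the Dantzig selector appear in \cite{GT}. A dimension-free iteration in the maximum norm is used in \cite{HKT} to learn Hamiltonians of bounded degree. Our one-step correction follows \cite{ZZ,JM,NNLL}, and our concentration argument is in the spirit of \cite{DGW}. The new steps are Lemmas \ref{hessian} and \ref{expansion}, which control the inverse Hessian and the discretization bias in an entrywise norm.

Section 2 gives the assumptions and the class of examples. Sections 3 and 4 treat the diffusion and drift coefficients. Section 5 deals with selection and asymptotic normality, and Section 6 lists the limitations.

We write $\|\cdot\|_q$ for the $l_q$ norm, $\Theta_i$ for the $i$-th row of $\Theta$ as a column vector, and $|\Theta|$ for the matrix of absolute values. Sub-vectors and sub-matrices are written $v_S$ and $V_{S,S}$. The positive constants $c,C$ depend only on the constants in the assumptions and on the tuning constants.

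\section{Preliminaries}
The parameter set is
\[
\cP=\{\theta=(\Theta,\sigma):\ \|\Theta_i\|_1\le K,\ \sigma_-\le\sigma_i\le\sigma_+\text{ for all }i\},\qquad \sigma_->0 .
\]
A difference of parameters is written $e=\theta-\theta'=(H,d)$, where $H=\Theta-\Theta'$ has rows $h_i$ and $d_i=(\sigma_i-\sigma_i')/\sD$. Directions of differentiation are written in the same coordinates. We put $\|e\|=\max_i(\|h_i\|_1+|d_i|)$.

\begin{assumption}\label{basic}
We have $\theta^0\in\cP$, $\Delta\le1$ and $1\le\log p\le T\le p$. Each $\phi_j$ is bounded by $L\ge1$ and is $L$-Lipschitz.
\end{assumption}

This assumption is in force throughout. Let $(\cF_t)$ be the filtration generated by the initial value and $W$, and put
\[
Z_k=X_{(k-1)\Delta},\qquad Y_k=\frac{X_{k\Delta}-X_{(k-1)\Delta}}{\Delta},\qquad \Pn[F]=\frac1n\sum_{k=1}^nF_k .
\]
Under $E_x$, the process $X^\theta$ solves (\ref{model}) with parameter $\theta$ and starts at $x$. All these solutions share one Brownian motion, and $X=X^{\theta^0}$ has semigroup $P_t$. With $D_t=\diag(\phi_j'(X^j_t))$, the Jacobian $J(t)=\partial X_t/\partial x$ solves $\dot J=\Theta^0D_tJ$ when $\phi$ is smooth.

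Fix a lag $\tau=\ell\Delta\le1$, with $\ell$ a positive integer. The family $\cW$ of \emph{instruments} consists of the sequences $w=(w_k)$ of the forms
\begin{equation}\label{instruments}
1,\quad \phi_j(Z_k^j),\quad \phi_j(Z_{k-\ell}^j),\quad \phi_j'(Z_k^j)\phi_a(Z_k^a),\quad \phi_j''(Z_k^j)\qquad(1\le j,a\le p).
\end{equation}
When they are used, we reserve $\ell$ initial observations, so that time starts at $-\tau$. Inside an expectation, $w$ means $w_1$.

A \emph{monomial of degree $m\ge0$} is a variable
\[
M=Q\prod_{b=1}^mf_b(X^{j_b}_{t_b}),\qquad f_b\in\{\phi_{j_b},\phi_{j_b}',\phi_{j_b}''\},\quad t_b\in[0,\Delta].
\]
Here $Q$ is a product of at most four \emph{Gaussian factors} $W^j_t/\sD$ with $t\in[0,\Delta]$. A \emph{mixture} is an integral of monomials against a signed measure, and its \emph{weight} is the total variation of that measure.

\begin{assumption}\label{weak}
The $\phi_j$ are $C^3$, with derivatives bounded by $L$. The process is stationary with marginal law $\mu$. There is a constant $\Lambda$ such that the following hold for every lag $\tau\le1$.
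\begin{description}
\item[$(i)$] For all $j$, $\sum_i|\Theta^0_{ij}|\le\Lambda$ and $\mu((\phi_j')^2)\ge1/\Lambda$.
\item[$(ii)$] For $w\in\cW$, a monomial $M$ of degree $m$, $t\in[0,\Delta]$ and $G\in C_b^1(\mathbb R^p)$,
\[
|\Cov(wM,G(X_t))|\le\Lambda^{m+1}\sup_{a,x}|\partial_aG(x)| .
\]
\item[$(iii)$] Let $F_k=w_kw_k'E_{Z_k}[M]E_{Z_k}[M']$, where $w,w'\in\cW$ and $M,M'$ have total degree $m$. Then
\[
P\big(|\Pn[F]-EF_1|>\Lambda^{m+1}\sqrt{y/T}\big)\le5e^{-y},\qquad y\ge\log p .
\]
\end{description}
\end{assumption}

Condition $(ii)$ expresses summability of correlations over the coordinates. Condition $(iii)$ is of the same kind as Assumption $(\mathcal C)$ of \cite{MPP}. The next proposition covers $\tanh$ and $(2/\pi)\arctan$, and requires neither symmetry nor sparsity of $\Theta^0$.

\begin{prop}\label{example}
Let every $\phi_j$ equal a $C^3$ function $\varphi$ with $\varphi(\pm\infty)=\pm1$, $0<\varphi'\le L$ and $|\varphi''|\vee|\varphi'''|\le L(\varphi'\wedge1)$. Suppose that, for some $c_0>0$ and all $j$,
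\[
-\Theta^0_{jj}\ge c_0+\sum_{a\ne j}|\Theta^0_{ja}|,\qquad -\Theta^0_{jj}\ge\sum_{a\ne j}|\Theta^0_{aj}| .
\]
Then there is a unique invariant law. The stationary solution satisfies Assumption \ref{weak}, with $\Lambda$ depending only on $\varphi,L,c_0,K,\sigma_\pm$.
\end{prop}

\begin{proof}
\emph{Step 1: the invariant law.} For $|x_j|$ larger than a constant, row dominance gives $\mathrm{sign}(x_j)\Theta_j^{0\top}\phi(x)\le-c_0/2$. So for a small constant $\alpha>0$, the generator $\mathcal L$ satisfies
\[
\mathcal L\cosh(\alpha x_j)\le C-c\cosh(\alpha x_j).
\]
The diffusion is nondegenerate. The Foster--Lyapunov criterion \cite{MT}, applied to $\sum_j\cosh(\alpha x_j)$, gives a unique invariant law $\mu$, integrability of this function, and convergence to $\mu$ in total variation. Integrating the displayed inequality gives $\mu(\cosh(\alpha x_j))\le C$. Since $\varphi'>0$ and the column sums are at most $2K$, condition $(i)$ follows.

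\emph{Step 2: the Jacobian.} Every column $v$ of $J$ satisfies, for almost all $t$,
\[
\frac{d}{dt}|v_j|\le\Theta^0_{jj}\varphi'(X^j_t)|v_j|+\sum_{a\ne j}|\Theta^0_{ja}|\varphi'(X^a_t)|v_a| .
\]
Summing over $j$ shows that the column sums of $|J(t)|$ are at most one.

Now sum over the columns instead, and integrate. With $R_j(t)=\varphi'(X^j_t)\sum_a|J_{ja}(t)|$ and $I_j=\int_0^tR_j$, we obtain $|\Theta^0_{jj}|I_j\le1+\sum_{a\ne j}|\Theta^0_{ja}|I_a$. Taking the index with the largest $I_j$ yields
\begin{equation}\label{integrable}
\max_j\int_0^\infty R_j(t)\,dt\le1/c_0 .
\end{equation}

\emph{Step 3: a class of functions.} Put
\[
\omega_a(f)=\sup_x\frac{|\partial_af(x)|}{\varphi'(x_a)},\qquad [f]=\sup|f|+\sum_a\omega_a(f).
\]
Then $[fg]\le[f][g]$, and the functions in (\ref{instruments}) have $[f]\le C$. The iterated-integral series for $J$ and the Lipschitz property of $\log\varphi'$ give, for $t\le1$,
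\[
\varphi'(X_t^j)|J_{ja}(t)|\le(e^{L|\Theta^0|})_{ja}\,\varphi'(x_a)\exp\Big(L\sup_{u\le1}|X^a_u-x_a|\Big).
\]
The last factor has bounded moments, and the matrix has row sums at most $e^{LK}$. Therefore $[E_\cdot M]\le C^{m+1}$ for a monomial of degree $m$. Moreover $\omega_a(P_vf)\le\omega_a'$ for all $v\le1$, for numbers $\omega'_a$ with $\sum_a\omega_a'\le C[f]$.

The chain rule gives $\|\nabla P_tf(x)\|_1\le\sum_j\omega_j(f)E_xR_j(t)$. Applied to $P_vf$, it also gives $\|\nabla P_tf(x)\|_1\le\sum_j\omega_j'E_xR_j(t-v)$ for $0\le v\le\Delta\le t$. Average the latter over $v$ and use (\ref{integrable}). For $u\in[0,\Delta]$ we get
\begin{equation}\label{poisson}
\int_0^\infty\|\nabla P_tf(x)\|_1dt+\Delta\sum_{k\ge0}\|\nabla P_{u+k\Delta}f(x)\|_1\le C[f].
\end{equation}

\emph{Step 4: condition $(ii)$.} Let $|\partial_aG|\le1$ for all $a$. By Step 2, $|\partial_aP_tG|\le1$ as well. Use the representation
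\begin{equation}\label{representation}
f(X_t)=P_tf(X_0)+\int_0^t\nabla P_{t-u}f(X_u)^\top\sigma^0dW_u
\end{equation}
for $f$ and $G$, and let $t\to\infty$. By Step 1 and (\ref{poisson}),
\[
|\Cov_\mu(f,G)|=\Big|\int_0^\infty\sum_a(\sigma_a^0)^2\mu(\partial_aP_tf\,\partial_aP_tG)\,dt\Big|\le C[f].
\]
By Step 3, $E[wM|\cF_{-\tau}]=f(X_{-\tau})$ with $[f]\le C^{m+1}$. Hence the conditional means of $wM$ and $G(X_t)$ given $\cF_{-\tau}$ have covariance at most $C^{m+1}$ in absolute value.

By the Clark--Ocone formula \cite{Nualart}, the expected conditional covariance equals
\[
E\int_{-\tau}^\Delta\sum_aE[\mathcal D^a_u(wM)|\cF_u]\,E[\mathcal D^a_uG(X_t)|\cF_u]\,du,
\]
where $\mathcal D$ is the Malliavin derivative. Step 2 gives $|\mathcal D_u^aG(X_t)|\le\sigma_+$. The Jacobians within this window have absolute row sums at most $e^{2KL}$, and the derivative of a Gaussian factor has integral at most $\sD$. Thus $E\int\|\mathcal D_u(wM)\|_1du\le C^{m+1}$, which proves $(ii)$.

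\emph{Step 5: condition $(iii)$.} Let $[f]\le1$. By (\ref{poisson}) and (\ref{representation}), $\Pn[f(Z)]-E[\Pn[f(Z)]|X_0]$ is a stochastic integral with quadratic variation at most $C/T$. Its modulus exceeds $C\sqrt{y/T}$ with probability at most $2e^{-y}$.

By (\ref{poisson}), the conditional mean is $(C/T)$-Lipschitz in $X_0$ for the $l_\infty$ norm. By Step 1, for $y\ge\log p$ it differs from $\mu(f)$ by more than $Cy/T$ with probability at most $e^{-y}$. Since $|f|\le1$, we may replace $y/T$ by $\sqrt{y/T}$.

A variable in $(iii)$ has the form $F_k=g(Z_{k-\ell})f(Z_k)$ with $[g][f]\le C^{m+1}$. The bound just proved applies to $(gP_\tau f)(Z_{k-\ell})$. The differences $F_k-(gP_\tau f)(Z_{k-\ell})$ are bounded martingale differences along each residue class modulo $\ell$. Apply Hoeffding's lemma within each class and H\"older's inequality across the classes. Their average is then sub-Gaussian with variance proxy $C^{m+1}\ell/n\le C^{m+1}/T$. This proves $(iii)$.
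\end{proof}

\section{Estimators for diffusion coefficients}
When $\Delta$ is fixed, the drift cannot be neglected in estimating $\sigma$. Put $N_i=W^i_\Delta/\sD$ and
\[
A^{\theta,i}=\frac1\Delta\int_0^\Delta\Theta_i^\top\phi(X^\theta_t)\,dt,\qquad
Y^{\theta,i}=\frac{X^{\theta,i}_\Delta-x_i}{\Delta}=A^{\theta,i}+\frac{\sigma_iN_i}{\sD}.
\]
The errors of the first two Euler moments are
\[
b_i(x,\theta)=E_xY^{\theta,i}-\Theta_i^\top\phi(x),\qquad
c_i(x,\theta)=\sD\,E_x(Y^{\theta,i})^2-\sigma_i^2/\sD .
\]
Given an approximation $B_i$ of $\Pn[c_i(Z,\theta^0)]$, we estimate $(\sigma^0_i)^2$ by
\begin{equation}\label{sigma}
\Pi\big(\Pn[\Delta(Y^i)^2]-\sD\,B_i\big),
\end{equation}
where $\Pi$ is the projection onto $[\sigma_-^2,\sigma_+^2]$. The numbers $B_i$ are updated together with the drift in Section 4.

\begin{lem}\label{bias}
For all $x$, $i$ and $\theta,\theta'\in\cP$, we have $|b_i(x,\theta)|+|c_i(x,\theta)|\le C\sD$ and
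\[
|b_i(x,\theta)-b_i(x,\theta')|+|c_i(x,\theta)-c_i(x,\theta')|\le C\sD\,\|\theta-\theta'\| .
\]
\end{lem}

\begin{proof}
For $t\le\Delta$ we have $\|X_t^{\theta,j}-x_j\|_{L^2}\le C\sD$. The function $u(t)=\max_j\|X_t^{\theta,j}-X_t^{\theta',j}\|_{L^2}$ satisfies $u(t)\le C\Delta\|\theta-\theta'\|+KL\int_0^tu$. Gronwall's inequality gives $u(t)\le C\Delta\|\theta-\theta'\|$. Hence $\bar A^\theta=A^{\theta,i}-\Theta_i^\top\phi(x)$ satisfies
\[
\|\bar A^\theta\|_{L^2}\le C\sD,\qquad\|\bar A^\theta-\bar A^{\theta'}\|_{L^2}\le C\sD\,\|\theta-\theta'\| .
\]
The claims follow from $b_i=E_x\bar A^\theta$ and $c_i=\sD E_x(A^{\theta,i})^2+2\sigma_iE_x[\bar A^\theta N_i]$.
\end{proof}

\section{Estimators for drift coefficients}
Each vector below has a first block indexed by $(w,i)$ and a second block indexed by $i$:
\begin{align*}
\hat\Phi&=\big(\Pn[wY^i],\ \Pn[\sD(Y^i)^2]\big),\\
\Phi^E(\theta)&=\big(\Pn[w\,\Theta_i^\top\phi(Z)],\ \sigma_i^2/\sD\big),\\
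B(\theta)&=\big(\Pn[w\,b_i(Z,\theta)],\ \Pn[c_i(Z,\theta)]\big).
\end{align*}
Thus $\Phi^E$ collects the Euler moments, and $\Phi=\Phi^E+B$ collects the exact conditional moments.

Let $\gamma=C_0\rho$ with $C_0$ a sufficiently large constant, and let $\lambda_r=2\gamma+2^{-r}$. Start from $B^{(0)}=0$. For $r=0,1,\dots$, let $\Theta_i^{(r)}$ minimize $\|\beta\|_1$ subject to
\begin{equation}\label{dantzig}
\|\beta\|_1\le K,\qquad\max_{w\in\cW}\big|\Pn[w(Y^i-\beta^\top\phi(Z))]-B^{(r)}_{w,i}\big|\le\lambda_r .
\end{equation}
If there is no feasible point, take $\Theta_i^{(r)}=0$. Define $\sigma^{(r)}$ by (\ref{sigma}) with $B_i=B_i^{(r)}$, and put $B^{(r+1)}=B(\theta^{(r)})$. The \emph{iterated Dantzig selector} is $\hat\theta=\theta^{(r)}$ for $r=\lceil\log_2(1/\rho)\rceil$.

Each step consists of linear programs and expectations under a known model, which can be simulated. We treat these expectations as exact. An error of order $\rho$ in the entries of $B$ would only change $C_0$ in the proofs of this section.

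\subsection{The gradient}
Let $g_k(\theta)$ be the vector with blocks
\[
w_k\{Y_k^i-E_{Z_k}Y^{\theta,i}\},\qquad \sD\{(Y_k^i)^2-E_{Z_k}(Y^{\theta,i})^2\},
\]
so that $\hat\Phi-\Phi(\theta)=\Pn[g(\theta)]$.

\begin{lem}\label{gradient}
With probability at least $1-1/p$,
\begin{equation}\label{noise}
\|\hat\Phi-\Phi(\theta^0)\|_\infty\le C\rho .
\end{equation}
Under Assumption \ref{weak}, with probability at least $1-1/p$, all the variables $F$ in its condition $(iii)$ simultaneously satisfy
\begin{equation}\label{uniform}
|\Pn[F]-EF_1|\le C^{m+1}\rho .
\end{equation}
\end{lem}

\begin{proof}
Each coordinate of $\sD g_k(\theta^0)$ is a martingale difference bounded by $C(1+N^2)$, where $N$ is standard normal and independent of the past. Its conditional absolute moment of order $r$ is therefore at most $r!C^r$. By Bernstein's inequality \cite[Lemma 8.9]{vdG}, the modulus of its average exceeds $y$ with probability at most $2\exp\{-cn(y^2\wedge y)\}$. There are at most $Cp^3$ coordinates, and $\log p\le n$. Taking $y=C\sqrt{\log p/n}$ gives (\ref{noise}).

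For (\ref{uniform}), round all times in the monomials to a grid of mesh at most $\Delta/T$. This changes $F_k$ by at most $C^{m+1}T^{-1/2}$. Since $T\le p$, at most $p^{C(m+1)}$ variables of degree $m$ remain. Apply condition $(iii)$ with $y=C'(m+1)\log p$, where $C'$ is large, and sum over $m$.
\end{proof}

We denote by $\cE$ the event on which (\ref{noise}) and (\ref{uniform}) both hold.

\subsection{The Hessian}
Assumption \ref{weak} holds throughout this subsection. We use the entrywise norms
\[
|h|_*=\|h\|_\infty+|\mu(h^\top\phi)|,\qquad|e|_*=\max_i(|h_i|_*+|d_i|).
\]
For $f=h^\top\phi$ we have $\partial_aP_tf(x)=E_x\sum_jh_j\phi_j'(X_t^j)J_{ja}(t)$. The column sums of $|J(t)-I|$ are at most $e^{\Lambda Lt}-1$, so
\begin{equation}\label{grad}
|\partial_aP_tf(x)-h_a\phi_a'(x_a)|\le C\sqrt t\,\|h\|_\infty,\qquad t\le1 .
\end{equation}
Since $\mu(P_tf-f)=0$, condition $(ii)$ then gives
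\begin{equation}\label{shift}
|E[w\,(P_tf-f)(X_0)]|\le C\sqrt t\,\|h\|_\infty,\qquad w\in\cW .
\end{equation}
The next lemma takes the place of a compatibility condition. It holds for all $h$, with no restriction to a cone.

\begin{lem}\label{hessian}
There is a constant $\tau_0\le1/2$ such that, if $\tau\in[\tau_0,2\tau_0]$, then
\[
|h|_*\le C\max_{w\in\cW}|E[w\,h^\top\phi(X_0)]|\qquad\text{for all }h\in\mathbb R^p .
\]
\end{lem}

\begin{proof}
Put $f=h^\top\phi$ and call the maximum $\eta$. It\^o's formula gives
\[
\phi_j(X_0^j)-\phi_j(X^j_{-\tau})-\int_{-\tau}^0\mathcal L\phi_j(X_u)\,du=\sigma_j^0\int_{-\tau}^0\phi_j'(X_u^j)\,dW_u^j .
\]
Multiply by $f(X_0)$ and take expectations. By (\ref{representation}) and (\ref{grad}), the right side becomes
\[
(\sigma_j^0)^2\int_0^\tau\mu(\phi_j'\,\partial_jP_vf)\,dv=\tau(\sigma_j^0)^2\mu((\phi_j')^2)h_j+O(\tau^{3/2}\|h\|_\infty).
\]
On the left, the first two terms contribute at most $2\eta$. The function
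\[
\mathcal L\phi_j=\sum_a\Theta^0_{ja}\phi_j'\phi_a+\tfrac12(\sigma_j^0)^2\phi_j''
\]
is a combination of instruments whose coefficients have bounded $l_1$ norm. So (\ref{shift}) gives $|\mu(\mathcal L\phi_j\,P_vf)|\le C\eta+C\sqrt v\|h\|_\infty$.

Maximizing over $j$, we obtain $c\tau\|h\|_\infty\le C\eta+C\tau^{3/2}\|h\|_\infty$, with constants independent of $\tau$. For small $\tau_0$ the last term is absorbed. Finally $|\mu(f)|\le\eta$, because $1\in\cW$.
\end{proof}

From now on $\Delta\le\tau_0$ and $\ell=\lceil\tau_0/\Delta\rceil$.

For dense rows the error $\|e\|$ need not be small, so a Taylor remainder of order $\|e\|^2$ is too large. We therefore linearize in the path and keep the matrix $\Theta$ intact. For $\theta\in\cP$ and any direction $e=(H,d)$, let $U=U[\Theta,e]$ solve, along the true path,
\begin{equation}\label{U}
U_t=\int_0^t\{H\phi(X_u)+\Theta D_uU_u\}\,du+\sD\,\diag(d)W_t .
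\end{equation}
Put $G_i=\sD\,Y^{\theta^0,i}=\sD A^{\theta^0,i}+\sigma_i^0N_i$, a mixture of bounded weight and degree at most one. Define the linear maps
\[
\cJ_\Theta e=\Delta^{-1}\big(E[wU^i_\Delta],\ 2E[G_iU^i_\Delta]\big),\qquad
\cJ^Ee=\big(E[w\,h_i^\top\phi(X_0)],\ 2\sigma_i^0d_i\big).
\]

\begin{lem}\label{expansion}
On $\cE$, the following hold for all $\theta\in\cP$ and all directions $e'$. Here $e=\theta-\theta^0$ and $\varpi=\|e\|(|e|_*+\rho)$.
\begin{description}
\item[$(a)$] $\|\cJ_\Theta e'-\cJ^Ee'\|_\infty\le C\sD\,|e'|_*$.
\item[$(b)$] $\|\Phi(\theta)-\Phi(\theta^0)-\cJ_\Theta e\|_\infty\le C\rho\|e\|+C\sD\,\varpi$.
\item[$(c)$] If $|e|_*\le C_1\rho$, then $\|\partial\Phi(\theta)e'-\cJ_\Theta e'\|_\infty\le C\rho\|e'\|$, where $C$ also depends on $C_1$.
\end{description}
\end{lem}

\begin{proof}
For a path functional $V$, write $\langle wV\rangle=\Pn[w\,E_ZV]$.

\emph{Step 1: the series for $U$.} In this step and the next, $e$ is an arbitrary direction. Iterating (\ref{U}) gives
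\[
U_t=\sum_{r\ge0}\int_{0<u_r<\dots<u_1<t}\Theta D_{u_1}\cdots\Theta D_{u_r}
\Big\{\int_0^{u_r}H\phi(X_v)\,dv+\sD\,\diag(d)W_{u_r}\Big\}\,du,
\]
where $u_0=t$. For $t\le\Delta$, the $r$-th term of $U_t^i/\Delta$ is a mixture of weight at most $\|e\|K^r/r!$. Its monomials have degree at most $r+1$, at most one Gaussian factor, and no factor $\phi_j''$.

Condition $(ii)$ gives $|E[wM\,h^\top\phi(X_v)]|\le C^{m+1}|h|_*$ for $M$ of degree $m$. Use this and (\ref{uniform}) in each term of the series. If $M$ has at most three Gaussian factors, we obtain
\begin{equation}\label{series}
\begin{aligned}
|E[wMU_t^i]|&\le C^{m+1}\Delta|e|_*,\\
|\langle wMU_t^i\rangle-E[wMU_t^i]|&\le C^{m+1}\Delta\rho\|e\| .
\end{aligned}
\end{equation}

\emph{Step 2: proof of $(a)$.} With $f=h_i^\top\phi$,
\[
\frac{U^i_\Delta}\Delta=\frac1\Delta\int_0^\Delta f(X_u)\,du+d_iN_i+\frac1\Delta\int_0^\Delta(\Theta D_uU_u)^i\,du .
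\]
By (\ref{series}), the last term has expectation $O(\Delta|e|_*)$ against $w$ and against $N_i$. For the first block, use (\ref{shift}) and $E[wN_i]=0$.

For the second block, the part $\sD A^{\theta^0,i}$ of $G_i$ contributes $O(\sD|e|_*)$ by (\ref{series}). Moreover $EN_i^2=1$, and $|E[N_if(X_u)]|\le C\sD\|h_i\|_\infty$ by (\ref{representation}) and (\ref{grad}). This proves $(a)$.

\emph{Step 3: the remainder.} Now let $e=\theta-\theta^0$, $U=U[\Theta,e]$ and $\delta=X^\theta-X$. Then
\[
\delta_t=\int_0^t\big\{H\phi(X_u)+\Theta(\phi(X_u^\theta)-\phi(X_u))\big\}\,du+\sD\,\diag(d)W_t .
\]
Let $Q$ have at most two Gaussian factors. In $(h_i^\top\phi)^2$, expand one of the two factors into coordinates. Condition $(ii)$, (\ref{uniform}) and $\|h_i\|_1\le2K$ give
\[
\langle(1+Q^2)(h_i^\top\phi(X_u))^2\rangle\le C\|h_i\|_1(|h_i|_*+\rho\|h_i\|_1)\le C\varpi .
\]
Also $d_i^2\le\varpi$. Gronwall's inequality for $\max_i\langle(1+Q^2)(\delta^i_t)^2\rangle^{1/2}$ yields the first of the bounds
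\begin{equation}\label{remainder}
\langle(1+Q^2)(\delta_t^i)^2\rangle\le C\Delta^2\varpi,\qquad
\langle(1+Q^2)|\delta_t^i-U_t^i|\rangle\le C\Delta^3\varpi .
\end{equation}
For the second, write $\delta_t-U_t=\int_0^t\Theta\{D_u(\delta_u-U_u)+\varepsilon_u\}du$, where $|\varepsilon_u^j|\le L(\delta_u^j)^2$. Then apply Gronwall's inequality again.

\emph{Step 4: proof of $(b)$.} The two blocks of $\Phi(\theta)-\Phi(\theta^0)$ are
\[
\Delta^{-1}\langle w\delta^i_\Delta\rangle,\qquad
2\Delta^{-1}\langle G_i\delta^i_\Delta\rangle+\Delta^{-3/2}\langle(\delta^i_\Delta)^2\rangle .
\]
By (\ref{remainder}), dropping the square and replacing $\delta$ by $U$ costs at most $C\sD\varpi$. By (\ref{series}), replacing $\langle\cdot\rangle$ by $E$ then costs at most $C\rho\|e\|$.

\emph{Step 5: proof of $(c)$.} Here $\|e\|\le C$ and $\varpi\le C\rho$. The derivative of $X^\theta$ in the direction $e'$ is $U[\Theta,e']$ computed along $X^\theta$. Thus $\partial\Phi(\theta)e'$ arises from the series for $\cJ_\Theta e'$ by three changes:
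\begin{itemize}
\item $E$ is replaced by $\langle\cdot\rangle$;
\item each monomial $M$ is replaced by its value $M^\theta$ along $X^\theta$;
\item $G_i$ is replaced by $G_i+\delta^i_\Delta/\sD$.
\end{itemize}
Let $M$ be a monomial of this series, of degree $m$ and with Gaussian part $Q$. The first change costs at most $C^{m+1}\rho$ by (\ref{uniform}).

Write $\delta_b=\delta^{j_b}_{t_b}$, and let $M_b$ be $M$ with its $b$-th factor differentiated. This is again a monomial, and Taylor's formula gives
\[
M^\theta=M+\sum_bM_b\delta_b+O\Big(C^m|Q|\sum_b\delta_b^2\Big).
\]
By (\ref{series}) and (\ref{remainder}), both $\langle w(M^\theta-M)\rangle$ and $\langle G_i(M^\theta-M)\rangle$ are $O(C^{m+1}\rho)$. Similarly,
\[
\delta^i_\Delta M^\theta=\delta^i_\Delta M+O\Big(C^m|Q|\,|\delta_\Delta^i|\sum_b|\delta_b|\Big)
\]
gives $|\langle\delta^i_\Delta M^\theta\rangle|\le C^{m+1}\Delta\rho$. Summing against the weights $\|e'\|K^r/r!$ proves $(c)$.
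\end{proof}

\subsection{The rates of the drift estimator}
Define the effective sparsity
\[
s_\rho=1+\max_i\sum_j\min(|\Theta^0_{ij}|/\rho,1)\le1+\min(s,K/\rho).
\]

\begin{thm}\label{main}
Under Assumptions \ref{basic} and \ref{weak}, there is a constant $\Delta_0>0$ with the following property. If $\Delta\le\Delta_0$ and $\gamma\le1$, then with probability at least $1-2/p$,
\[
\max_{i,j}|\hat\Theta_{ij}-\Theta^0_{ij}|\le C\sqrt{\frac{\log p}T},\qquad
\max_i|\hat\sigma_i-\sigma_i^0|\le C\sqrt{\frac{\log p}n},
\]
and, for all $q\in[1,\infty]$,
\[
\max_i\|\hat\Theta_i-\Theta_i^0\|_q\le Cs_\rho^{1/q}\sqrt{\frac{\log p}T} .
\]
\end{thm}

\begin{proof}
Work on $\cE$. For $\theta\in\cP$ put $e=\theta-\theta^0$ and $\nu(\theta)=\|\Phi^E(\theta)-\Phi^E(\theta^0)\|_\infty$. We have $|d_i|\le\nu(\theta)/(2\sigma_-)$ and $\|h_i\|_1\le2K$. So Lemma \ref{hessian} and (\ref{uniform}) give
\begin{equation}\label{inverse}
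|e|_*\le C(\nu(\theta)+\rho).
\end{equation}
By (\ref{uniform}) we also have
\[
\|\Phi^E(\theta)-\Phi^E(\theta^0)-\cJ^Ee\|_\infty\le C\rho\|e\|+\sD\max_id_i^2 .
\]
Suppose that $\nu(\theta)\le6$, so that $\|e\|\le C$. Since $B=\Phi-\Phi^E$, Lemma \ref{expansion}$(a)$, $(b)$ and (\ref{inverse}) yield
\begin{equation}\label{contraction}
\|B(\theta)-B(\theta^0)\|_\infty\le C\rho+C\sD\,\nu(\theta)\le C\rho+\nu(\theta)/4
\end{equation}
for small $\Delta_0$. None of these constants depends on $C_0$.

We prove by induction that
\begin{equation}\label{feasible}
\|\hat\Phi-B^{(r)}-\Phi^E(\theta^0)\|_\infty\le\lambda_r .
\end{equation}
By (\ref{noise}), the left side is at most $C\rho+\|B^{(r)}-B(\theta^0)\|_\infty$. For $r=0$, Lemma \ref{bias} bounds this by $C\rho+C\sD\le\lambda_0$.

If (\ref{feasible}) holds for $r$, then $\Theta_i^0$ is feasible in (\ref{dantzig}). Since $\Pi$ is a contraction,
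\begin{equation}\label{step}
\|\Theta_i^{(r)}\|_1\le\|\Theta_i^0\|_1,\qquad\nu(\theta^{(r)})\le2\lambda_r\le6 .
\end{equation}
By (\ref{contraction}), the left side of (\ref{feasible}) for $r+1$ is at most $C\rho+\lambda_r/2\le\gamma+\lambda_r/2=\lambda_{r+1}$. This completes the induction.

Now (\ref{inverse}) and (\ref{step}) give $|\hat\theta-\theta^0|_*\le C\rho$, which contains the first two claims. Let $h=\hat\Theta_i-\Theta_i^0$ and $S=\{j:|\Theta^0_{ij}|>\rho\}$. The first inequality in (\ref{step}) implies
\[
\|h\|_1\le2\|h_S\|_1+2\|(\Theta_i^0)_{S^c}\|_1\le Cs_\rho\rho .
\]
Interpolation between $l_1$ and $l_\infty$ finishes the proof.
\end{proof}

We next return to the setting of \cite{F}, where Assumption \ref{weak} is not available. Let $S_i$ be the support of $\Theta^0_i$, let $V=\Pn[\phi(Z)\phi(Z)^\top]$, and put
\[
\kappa_n^2=\min_i\inf\Big\{\frac{s\,h^\top Vh}{\|h_{S_i}\|_1^2}:\ h\ne0,\ \|h_{S_i^c}\|_1\le\|h_{S_i}\|_1\Big\}.
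\]
The compatibility assumption of \cite{F} implies $1/\kappa_n=O_P(1)$.

\begin{thm}\label{sparse}
Suppose only Assumption \ref{basic}, and use only the instruments $\phi_j(Z^j_k)$. Let $\kappa\in(0,1]$, $\gamma\le1$ and $s\sD\le c\kappa^2$. Then $\|\hat\theta-\theta^0\|\le Cs\rho/\kappa^2$ with probability at least $1-1/p-P(\kappa_n<\kappa)$.
\end{thm}

\begin{proof}
Assume (\ref{noise}) and $\kappa_n\ge\kappa$. Whenever (\ref{step}) holds, $h=\Theta_i^{(r)}-\Theta_i^0$ satisfies $\|h_{S_i^c}\|_1\le\|h_{S_i}\|_1$. Hence
\[
\kappa^2\|h\|_1^2/(4s)\le h^\top Vh\le\|h\|_1\nu(\theta^{(r)}).
\]
Therefore $\|\theta^{(r)}-\theta^0\|\le Cs\nu(\theta^{(r)})/\kappa^2$. For small $c$, Lemma \ref{bias} then gives $\|B(\theta^{(r)})-B(\theta^0)\|_\infty\le\nu(\theta^{(r)})/4$. The induction for (\ref{feasible}) applies unchanged, and the claim follows from (\ref{step}).
\end{proof}

The rates of Theorem \ref{main} cannot be improved, even with a continuous record. The proof is a standard application of Fano's inequality; see \cite{BI} for related bounds.

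\begin{thm}\label{lower}
Let $\varphi=\tanh$, $\sigma=I$, $K=3$, $c_0=1$, $2\le s\le p$ and $q\in[1,\infty]$, with $p$ large enough. Consider any estimator based on a continuous record of length at most $3T$. There is a stationary model of Proposition \ref{example} with $s$-sparse rows under which, with probability at least $1/2$, the $l_q$ error in the first row is at least $c(s\wedge\rho^{-1})^{1/q}\rho$.
\end{thm}

\begin{proof}
Put $k=(s-1)\wedge\lfloor1/\rho\rfloor$, so that $1\le k\le\sqrt p$. By \cite[Lemma 4.10]{Massart}, there are at least $\exp(ck\log p)$ vectors $u\in\{0,1\}^p$ with $u_1=0$, exactly $k$ ones, and mutual Hamming distances at least $k/2$. Obtain $\Theta^u$ from $-2I$ by adding $\epsilon\rho u^\top$ to the first row, where $0<\epsilon\le1$. These matrices satisfy the conditions of Proposition \ref{example}. The coordinates $2,\dots,p$ are independent and symmetric, and their joint law does not depend on $u$.

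Let the record start at time $0$. On $[-1,0]$, replace $X^1_t$ by $X^1_t+tX^1_{-1}$. This leaves the record unchanged and makes the first coordinate vanish at time $-1$. As a common reference, take the model with matrix $-2I$ and this initial law at time $-1$. By Girsanov's theorem and data processing, the Kullback--Leibler divergence of the law of the record from its reference law is at most
\[
\tfrac12E(5+|X^1_{-1}|)^2+\tfrac32T\epsilon^2\rho^2E(u^\top\phi(X_0))^2\le C+\tfrac32\epsilon^2k\log p .
\]
For small $\epsilon$ and large $p$, Fano's inequality shows that every estimator of $u$ errs with probability at least $1/2$ for some $u$. The first rows are at least $\epsilon\rho(k/2)^{1/q}$ apart in $l_q$, which proves the claim.
\end{proof}

\section{Variable selection and asymptotic normality}
\subsection{Estimator for the supports}
For a threshold $t_n>0$, put $\hat S_i=\{j:|\hat\Theta_{ij}|>t_n\}$.

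\begin{thm}\label{selection}
Take $t_n\ge C\rho$ in the setting of Theorem \ref{main}, or $t_n\ge Cs\rho/\kappa^2$ in that of Theorem \ref{sparse}. With the probability stated there,
\[
\{j:|\Theta^0_{ij}|>2t_n\}\subset\hat S_i\subset S_i\qquad\text{for all }i.
\]
In particular, all supports are recovered if every nonzero entry exceeds $2t_n$ in absolute value.
\end{thm}

\begin{proof}
Both inclusions follow from $\max_{i,j}|\hat\Theta_{ij}-\Theta^0_{ij}|\le t_n$.
\end{proof}

The proof of Theorem \ref{lower} shows that a signal of order $\rho$ is necessary for exact recovery.

\subsection{An estimator after variable selection}
With the estimator $\hat\theta$ of Theorem \ref{sparse}, let $\tilde\Theta_i$ vanish outside $\hat S_i$, and put
\[
(\tilde\Theta_i)_{\hat S_i}=V_{\hat S_i,\hat S_i}^{-1}\Pn\big[\phi(Z)_{\hat S_i}\{Y^i-b_i(Z,\hat\theta)\}\big].
\]

\begin{thm}\label{oracle}
Suppose that $s$ is bounded, $1/\kappa_n=O_P(1)$, $p\to\infty$, $\log p=o(T)$ and $\Delta\log p\to0$. Suppose that $\rho=o(t_n)$ and that all nonzero entries exceed $2t_n$ in absolute value. If $V_{S_i,S_i}/(\sigma_i^0)^2$ converges in probability to a nonrandom invertible matrix $\Gamma$, then
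\[
\sqrt T(\tilde\Theta_i-\Theta_i^0)_{S_i}\to^dN(0,\Gamma^{-1}).
\]
\end{thm}

\begin{proof}
By Theorems \ref{sparse} and \ref{selection}, $\|\hat\theta-\theta^0\|=O_P(\rho)$ and $P(\hat S_i=S_i)\to1$. By Lemma \ref{bias}, replacing $b_i(Z,\hat\theta)$ by $b_i(Z,\theta^0)$ changes the estimator by $O_P(\sD\rho)=o_P(T^{-1/2})$.

The residual $Y_k^i-\Theta_i^{0\top}\phi(Z_k)-b_i(Z_k,\theta^0)$ is the sum of $\sigma_i^0(W^i_{k\Delta}-W^i_{(k-1)\Delta})/\Delta$ and a bounded martingale difference. The latter contributes $O_P(n^{-1/2})=o_P(T^{-1/2})$. The normalized error therefore equals
\[
\Gamma^{-1}\frac1{\sigma_i^0\sqrt T}\sum_{k=1}^n\phi(Z_k)_{S_i}(W^i_{k\Delta}-W^i_{(k-1)\Delta})+o_P(1).
\]
The predictable covariance of this martingale tends to $\Gamma^{-1}$, and the sum of the fourth moments of its increments is $O(1/n)$. The martingale central limit theorem \cite[Corollary 3.1]{HH} applies.
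\end{proof}

The assumptions of \cite{F} imply these hypotheses with $t_n=\sqrt\rho$; the convergence of $V_{S_i,S_i}$ follows from Lemma 5.2 there. The limit law is the same as in that paper.

\subsection{An estimator without variable selection}
We now allow a fixed $\Delta$, unbounded sparsity and arbitrarily small entries. Split the record into two consecutive halves, and let $n$ and $T$ refer to one half. Compute $\hat\theta$ and $\Phi$ from the first half, with the instruments (\ref{instruments}). Write $\Pn'$ and $\Phi'$ for the corresponding objects on the second half.

Fix a pair $(i,j)$. For a sufficiently large constant $C_2$, let $\hat a$ minimize $\|a\|_1$ subject to
\begin{equation}\label{dual}
\sup_{e=(H,d):\ \|e\|\le1}|a^\top\partial\Phi(\hat\theta)e-H_{ij}|\le C_2\rho ,
\end{equation}
with $\hat a=0$ if there is no feasible point. This is again a linear program. Define
\[
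\check\Theta_{ij}=\hat\Theta_{ij}+\Pn'[\hat a^\top g(\hat\theta)],\qquad
\hat v=\Delta\,\Pn'[(\hat a^\top g(\hat\theta))^2].
\]

\begin{thm}\label{ci}
Consider any sequence of models and pairs $(i,j)$ for which Assumptions \ref{basic} and \ref{weak} hold with fixed constants. Suppose that $\Delta\le\Delta_0$ for a sufficiently small constant $\Delta_0$, that $p\to\infty$, and that $s_\rho\log p=o(\sqrt T)$. Then $P(c\le\hat v\le C)\to1$ and
\[
\sqrt{T/\hat v}\,(\check\Theta_{ij}-\Theta^0_{ij})\to^dN(0,1).
\]
\end{thm}

Since the sequence is arbitrary, the intervals $\check\Theta_{ij}\pm z_{1-\alpha/2}\sqrt{\hat v/T}$ have asymptotic coverage $1-\alpha$ uniformly over such models.

\begin{proof}
With probability tending to one, $\cE$ holds for both halves. On this event, the proof of Theorem \ref{main} shows that $\hat e=\hat\theta-\theta^0$ satisfies $|\hat e|_*\le C\rho$ and $\|\hat e\|\le Cs_\rho\rho\to0$.

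\emph{Step 1: the weights.} For small $\Delta_0$, Lemmas \ref{hessian} and \ref{expansion}$(a)$ give
\[
|H_{ij}|\le|e|_*\le C\|\cJ_{\hat\Theta}e\|_\infty\qquad\text{for all }e .
\]
By the Hahn--Banach theorem, there is a vector $a$ with $\|a\|_1\le C$ and $a^\top\cJ_{\hat\Theta}e=H_{ij}$ for all $e$. It satisfies (\ref{dual}) by Lemma \ref{expansion}$(c)$. Using that lemma once more, we obtain
\begin{equation}\label{balance}
\|\hat a\|_1\le C,\qquad|\hat a^\top\cJ_{\hat\Theta}e-H_{ij}|\le C\rho\|e\|\quad\text{for all }e .
\end{equation}

\emph{Step 2: the bias.} Lemma \ref{expansion}$(b)$ for the second half gives
\[
\|\Phi'(\hat\theta)-\Phi'(\theta^0)-\cJ_{\hat\Theta}\hat e\|_\infty\le C\rho\|\hat e\| .
\]
Put $\zeta_k=\sD\,\hat a^\top g_k(\theta^0)$. Together with (\ref{balance}), this yields
\begin{equation}\label{linear}
\sqrt T(\check\Theta_{ij}-\Theta^0_{ij})=\frac1{\sqrt n}\sum_{k=n+1}^{2n}\zeta_k+O\Big(\frac{s_\rho\log p}{\sqrt T}\Big).
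\end{equation}
The vector $\hat a$ is $\cF_T$-measurable. On $\{\|\hat a\|_1\le C\}$, the $\zeta_k$ with $k>n$ are therefore martingale differences with bounded conditional fourth moments.

\emph{Step 3: the variance.} Put $\Omega=\Delta E[g_1(\theta^0)g_1(\theta^0)^\top]$ and $v=\hat a^\top\Omega\hat a$. Then $v$ is $\cF_T$-measurable and $v\le C$.

Each entry of the conditional covariance of $\sD g_k(\theta^0)$ has the form $w_kw_k'\Cov_{Z_k}(G_a^r,G_{a'}^{r'})$ with $r,r'\in\{1,2\}$. This is an integral, of bounded weight, of variables from condition $(iii)$ of degree at most four. Hence (\ref{uniform}) and (\ref{balance}) give
\[
\frac1n\sum_{k=n+1}^{2n}E[\zeta_k^2|\cF_{(k-1)\Delta}]=v+O(\rho).
\]
The bound on fourth moments then gives $\Pn'[\zeta^2]=v+o_P(1)$. By Lemma \ref{bias}, $\|g_k(\hat\theta)-g_k(\theta^0)\|_\infty\le C\|\hat e\|$. So $\hat v=v+o_P(1)$.

\emph{Step 4: nondegeneracy.} Let $e^{ij}$ be the unit direction of $\Theta_{ij}$, and put
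\[
\Xi=(\sigma_i^0)^{-1}\int_0^\Delta\phi_j(X^j_t)\,dW_t^i .
\]
The derivative of the conditional moments at $\theta^0$ can be computed either pathwise or from the Girsanov density. Equating the two gives $\cJ_{\Theta^0}e^{ij}=E[g_1(\theta^0)\Xi]$. Gronwall's inequality in (\ref{U}) gives $\|(\cJ_{\hat\Theta}-\cJ_{\Theta^0})e^{ij}\|_\infty\le C\|\hat e\|$. By (\ref{balance}) and the Cauchy--Schwarz inequality,
\[
1-o(1)\le\hat a^\top E[g_1(\theta^0)\Xi]\le(v/\Delta)^{1/2}(E\Xi^2)^{1/2}\le\sqrt v\,L/\sigma_- .
\]
Thus $v\ge c$ with probability tending to one.

Finally, apply the martingale central limit theorem to the variables $\zeta_k/\sqrt{nv}$, set to zero outside the $\cF_T$-measurable event $\{v\ge c,\ \|\hat a\|_1\le C\}$. The conclusion follows from (\ref{linear}) and Step 3.
\end{proof}

\section{Concluding remarks}
For weakly dependent systems, the entrywise rate $\sqrt{\log p/T}$ requires neither sparsity nor a vanishing sampling interval. Approximate sparsity enters only the $l_q$ bounds and the remainder in (\ref{linear}).

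Three limitations remain. The constant $\Delta_0$ is small, and longer sampling intervals are not covered. The tuning constants depend on the bounds in the assumptions, although not on $s$. The variance in Theorem \ref{ci} is of the parametric order, but we do not claim that it is efficient. It would also be useful to verify Assumption \ref{weak} beyond diagonally dominant networks.

\end{document}
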